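# Trigonometric Quadrature Fourier Features: A Short Exactness Proof and a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trigonometric Quadrature Fourier Features (TQFF) approximate a stationary covariance kernel with a quadrature rule that is exact for cosine polynomials. Their theory, due to Li, Balakirsky and Mak, consists of an exactness theorem and a kernel error bound. We prove the exactness theorem at full strength from a single identity, which gives the nodes, the positive weights and the degree of exactness together. The error bound cannot be proved as stated, because it is false. It fails for a five-point rule with the sinc kernel, and for the squared exponential kernel with large truncation parameters. We give a short proof of a replacement that holds under the original assumptions. We then show that, whenever the truncation error is nonzero, the original inequality holds for all sufficiently large rules, uniformly in the length-scales.

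## 1 INTRODUCTION

Fourier feature methods reduce the cost of Gaussian process regression by replacing the spectral integral of a kernel with a finite sum. The frequencies may be random (Rahimi and Recht, 2007) or the nodes of a quadrature rule (Dao et al., 2017; Mutný and Krause, 2018).

Li, Balakirsky and Mak (2023), hereafter LBM, introduced TQFF, whose nodes are the zeros of an orthogonal cosine polynomial. Their Proposition 1 states that $L$ such nodes, with nonnegative weights, integrate all cosines of integer frequency below $2L$ exactly. Their Proposition 2 extends this to $d$ dimensions. Their Proposition 3 bounds the error at non-integer frequencies by the truncation error plus a term that decays exponentially in $L$.

This paper revisits all three statements. We prove the first two in full. We disprove the third, so we necessarily fall short of its stated form. In its place we prove a bound that rests on one observation: $\cos\alpha\omega$ can be approximated by a cosine polynomial with error at most $\sin^{2m}(\omega/2)$, and the rule integrates both the approximation and this majorant exactly. No result of LBM is used in the proofs.

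## 2 BACKGROUND

### 2.1 Cosine Quadrature

Let $p$ be an even spectral probability density on $\mathbb R$, and let $\gamma>0$ be a truncation parameter. Put
$$w(\omega)=\gamma p(\gamma\omega),\qquad I(f)=\int_{-\pi}^{\pi}fw\,d\omega,\qquad T=2\int_\pi^\infty w\,d\omega .$$
LBM write $p_\gamma(\gamma\omega)$ for $w(\omega)$. We call $T$ the truncation error.

A *cosine polynomial* of degree $K$ is a polynomial of degree $K$ in $\cos\omega$. Those of degree at most $K$ are spanned by $1,\cos\omega,\dots,\cos K\omega$. A rule $Q(f)=\sum_l a_lf(\omega_l)$ has *trigonometric exactness of degree $K$* if $Q=I$ on this space. In $d$ dimensions, the requirement is exactness on $[-\pi,\pi]^d$ for $\cos(\boldsymbol\omega^T\mathbf n)$ whenever $\mathbf n\in\mathbb N^d$ and $\|\mathbf n\|_\infty\le K$.

For a one-dimensional kernel with variance $g$ and length-scale $\theta$, the feature map $\Phi$ replaces
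$$k(x,x')=g\int_{\mathbb R}w(\omega)\cos\alpha\omega\,d\omega,\qquad \alpha=\gamma(x-x')/\theta,$$
by $\Phi(x)^T\Phi(x')=g\,Q(\cos\alpha\omega)$.

### 2.2 The Published Bound and a Counterexample

For positive integers $L$ and $M$, define
$$B(L,M)=c_L\,\frac{\max\{M,2L-1\}!}{(2L)^{\max\{1,2L-M\}}(M-1)!},\qquad c_L=\frac\pi2+2+\ln\frac{2(4L-1)}{\pi}.$$
Proposition 3 of LBM asserts that, for $\mathbf x,\mathbf x'\in[0,1]^d$ and $M=\lceil\gamma/\min_j\theta_j\rceil$,
$$|k(\mathbf x,\mathbf x')-\Phi(\mathbf x)^T\Phi(\mathbf x')|\le g\,d\,2^{d-1}\,[\,T+B(L,M)\,].\tag{1}$$
If the coordinates have different densities, we read $T$ as the largest of their truncation errors.

A toy example refutes (1). Take $d=g=\gamma=\theta=1$ and let $p$ be uniform on $[-\pi,\pi]$. This is the sinc kernel, with $T=0$ and $M=1$. The orthogonal cosine polynomial of degree $L$ is a multiple of $\cos L\omega$, so the rule is the midpoint rule:
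$$\omega_l=\frac{(2l-1)\pi}{2L},\qquad a_l=\frac1L .$$
At $x-x'=1/2$ the kernel equals $2/\pi$. With $u=\pi/(4L)$, the error is
$$\frac1L\sum_{l=1}^L\cos((2l-1)u)-\frac2\pi=\frac2\pi\Big(\frac{u}{\sin u}-1\Big)\ge\frac2\pi\cdot\frac{u^2}{6}=\frac{\pi}{48L^2}.$$
For $L=5$ this exceeds $0.0026$, while the right side of (1) is $c_5\,9!/10^9<0.0023$. No constant factor repairs the bound, since Stirling's formula gives
$$B(L,1)=O\big(\sqrt L\,\ln L\;e^{-2L}\big).\tag{2}$$

The argument of LBM applies an interpolation estimate for smooth periodic functions to $\cos\alpha\omega$. For non-integer $\alpha$, the periodic extension of this function has a corner at $\pm\pi$, so the estimate does not apply.

## 3 RELATED WORK

**Proofs of Gaussian quadrature.** The substitution $X=\cos\omega$ turns the exactness theorem into the classical theorem of Gauss and Jacobi. The usual proof (Szegő, 1975, Chapter III; Koornwinder, 2013), which LBM follow, has three separate arguments. It counts sign changes to find the nodes, divides by the orthogonal polynomial to get exactness, and squares the Lagrange polynomials to get positivity.

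Degani and Schiff (2005) give a short alternative, and theirs is the proof closest to ours. They apply the spectral theorem, derive a reproducing identity for the eigenvectors (their "$\delta$ Lemma"), expand in the eigenbasis, and finally identify the eigenvalues with the zeros. Our identity (5) is their $\delta$ Lemma. We obtain it in one line at an arbitrary complex zero, before anything is known about the zeros, and then read the whole theorem from it. This removes the diagonalization, the identification step and the sign count. The only algebra needed is factorization over $\mathbb C$ and Lagrange interpolation. Locating a zero as a weighted mean is also classical, so the gain here is in the arrangement of the proof.

**Error bounds for Fourier features.** Dao et al. (2017) and Mutný and Krause (2018) analyze polynomially exact rules, and Barnett et al. (2023) analyze equispaced grids. Our Lemma 1 uses an integral formula for the error of Lagrange interpolation on a Fourier mode. That formula is known from the analysis of advection schemes (Després, 2009; Charles et al., 2013), and we rederive it. The proof of Proposition 5 uses the classical Gaussian remainder for a Cauchy kernel, together with Szegő's argument for bounding weighted polynomial norms from below.

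## 4 EXACTNESS AND ERROR OF TQFF

This section states the results. All proofs are in Appendix A.

### 4.1 Kernel Assumptions

**Assumption 1.** The kernel has the form
$$k(\mathbf x,\mathbf x')=g\int_{\mathbb R^d}\prod_{j=1}^dp_j(\omega_j)\,\exp\big(i\boldsymbol\omega^T\mathbf D(\mathbf x-\mathbf x')\big)\,d\boldsymbol\omega,$$
where the $p_j$ are even probability densities. Only the scalar $g>0$ and the matrix $\mathbf D$ depend on the hyperparameters.

This is the setting of LBM, who also use the evenness that comes with a real kernel. We write $w_j,I_j,T_j$ for the objects of Section 2.1 in coordinate $j$. We take $I_j(1)>0$, since otherwise there are no orthogonal polynomials and no rule.

### 4.2 The One-dimensional Rule

**Proposition 1 (Exactness).** *Let $q$ be the monic polynomial of degree $L$ such that $q(\cos\omega)$ is orthogonal, with respect to $I$, to all cosine polynomials of lower degree. Then $q(\cos\omega)$ has exactly $L$ zeros $\omega_1,\dots,\omega_L$ in $[0,\pi]$, all in the interior. Set*
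$$t_l(X)=\prod_{s\ne l}\frac{X-\cos\omega_s}{\cos\omega_l-\cos\omega_s},\qquad a_l=I\big(t_l(\cos\omega)\big).$$
*Then every $a_l$ is positive, and $Q(f)=\sum_la_lf(\omega_l)$ has trigonometric exactness of degree $2L-1$.*

These are the weights used in LBM's exactness proof. The formula in their statement has a misplaced $\gamma$.

### 4.3 Multi-dimensional Extension

Let $Q_j$ be the rule for $w_j$, with nodes $\omega_{l,j}$ and weights $a_{l,j}$. Put $\omega_{-l,j}=-\omega_{l,j}$ and $a_{-l,j}=a_{l,j}$. For $\mathbf l\in\{\pm1,\dots,\pm L\}^d$, let
$$\boldsymbol\omega_{\mathbf l}=(\omega_{l_j,j})_{j=1}^d,\qquad a_{\mathbf l}=\prod_j\tfrac12a_{l_j,j}.$$
Let $\mathcal S$ contain one index from each pair $\pm\mathbf l$.

**Proposition 2 (Product Rule).** *For every $\boldsymbol\alpha\in\mathbb R^d$,*
$$\sum_{\mathbf l\in\mathcal S}2a_{\mathbf l}\cos(\boldsymbol\omega_{\mathbf l}^T\boldsymbol\alpha)=\prod_{j=1}^dQ_j(\cos\alpha_j\omega).\tag{3}$$
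*In particular, the rule $f\mapsto\sum_{\mathcal S}2a_{\mathbf l}f(\boldsymbol\omega_{\mathbf l})$ has trigonometric exactness of degree $2L-1$.*

The entries of $\Phi(\mathbf x)$ are $\sqrt{2ga_{\mathbf l}}$ times the cosine and the sine of $\gamma\boldsymbol\omega_{\mathbf l}^T\mathbf D\mathbf x$, for $\mathbf l\in\mathcal S$. Hence $\Phi(\mathbf x)^T\Phi(\mathbf x')$ is $g$ times (3), evaluated at $\boldsymbol\alpha=\gamma\mathbf D(\mathbf x-\mathbf x')$.

### 4.4 Corrected Error Bounds

Let $M$ be a positive integer with $\|\boldsymbol\alpha\|_\infty\le M$. This covers the setting of (1), where $\mathbf D=\operatorname{diag}(1/\theta_j)$. Write
$$\mathcal E=|k(\mathbf x,\mathbf x')-\Phi(\mathbf x)^T\Phi(\mathbf x')|,\qquad m=\max\{2L-M,0\}.$$

**Proposition 3 (Corrected Error Bound).** *Under Assumption 1,*
$$\mathcal E\le g\sum_{j=1}^d\left[T_j+2\int_{-\pi}^{\pi}w_j(\omega)\sin^{2m}(\omega/2)\,d\omega\right].\tag{4}$$

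The factor $\sin^{2m}(\omega/2)$ is exponentially small in $m$ away from $\pm\pi$. The integral therefore accounts for the spectral mass near the corner, which (1) omits. The dependence on dimension improves from $d2^{d-1}$ to $d$.

The factorial term of LBM can be kept if we either widen the tail or exclude finitely many $L$.

**Proposition 4 (Valid Forms of the Published Bound).** *Under Assumption 1:*

*(a) For all $L$ and $M$,*
$$\mathcal E\le g\sum_{j=1}^d\Big[4\int_{1.3}^\infty w_j\,d\omega+B(L,M)\Big].$$

*(b) Suppose every $T_j>0$. Then there is an $L_0$, depending only on the densities $w_j$, such that for all $L\ge L_0$ and all $M$,*
$$\mathcal E\le g\sum_{j=1}^d\big[T_j+B(L,M)\big].$$
*In particular, (1) holds as published for all $L\ge L_0$ and all length-scales.*

Part (b) applies to the squared exponential (SE), one-dimensional Matérn and product-Matérn kernels at every fixed $\gamma$. Section 2.2 shows that the hypothesis $T_j>0$ cannot be dropped.

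## 5 EXAMPLES

We illustrate the results with the SE kernel, normalized by $p(\omega)=e^{-\omega^2}/\sqrt\pi$.

### 5.1 An Explicit Guarantee

On $[0,\pi]$ we have $\sin(\omega/2)=\cos((\pi-\omega)/2)\le e^{-(\pi-\omega)^2/8}$. Substituting this in (4) and extending the Gaussian integral to $\mathbb R$ gives
$$\mathcal E\le gd\left[\operatorname{erfc}(\pi\gamma)+\frac{8\gamma}{\sqrt{m+4\gamma^2}}\exp\Big(-\frac{\pi^2\gamma^2m}{m+4\gamma^2}\Big)\right].$$
For LBM's choice $\gamma=1.15$, the error is below $4.1\times10^{-6}\,gd$ whenever $2L\ge M+100$, at every length-scale.

### 5.2 Failure for Large Truncation Parameters

The failure of (1) is not limited to compactly supported densities. The next result shows that the restriction $L\ge L_0$ in Proposition 4(b) cannot be dropped either.

**Proposition 5 (SE Counterexample).** *Take the SE kernel with $d=g=1$, $\gamma=\theta=\sqrt{2L}/\pi$ and $x-x'=1/2$. As $L\to\infty$, the ratio of the left side of (1) to its right side tends to infinity.*

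## 6 DISCUSSION

The exactness of TQFF follows from one reproducing identity, and a valid error bound follows from one pointwise majorant. The corrected bound supports a central conclusion of LBM: the number of nodes per dimension need only grow linearly with the inverse length-scale. However, the quadrature error for the truncated integral need not decay exponentially.

Two questions remain. Bound (4) is not always sharp: in the sinc example it has order $L^{-1/2}$, while the error at $x-x'=1/2$ has order $L^{-2}$. We have also not determined whether (1) holds for every $L$ for the SE kernel at the particular value $\gamma=1.15$.

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

For a complex polynomial $u(X)$, write $\langle u\rangle=I(u(\cos\omega))$. Let $z\in\mathbb C$ be any zero of $q$, and put $r=q/(X-z)$. If $\deg v\le L$, then $r\cdot(v-v(z))$ is $q$ times a polynomial of degree less than $L$. Orthogonality gives
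$$\langle rv\rangle=v(z)\langle r\rangle\qquad(\deg v\le L).\tag{5}$$

Let $\bar r$ be $r$ with conjugated coefficients. Taking $v=\bar r$ and $v=X\bar r$ yields
$$0<\langle r\bar r\rangle=\bar r(z)\langle r\rangle,\qquad \langle Xr\bar r\rangle=z\langle r\bar r\rangle .$$
By the second relation, $z$ is the mean of $\cos\omega$ under a probability density, so $-1<z<1$ and $r$ is real. The first relation then shows that $r(z)\neq0$, so $z$ is simple, and that $\langle r\rangle/r(z)>0$.

Thus $q$ has $L$ distinct zeros $z_l=\cos\omega_l$ in $(-1,1)$. For $z=z_l$ we have $t_l=r/r(z)$, so $a_l>0$, and (5) reads $\langle t_lv\rangle=a_lv(z_l)$. If $\deg u<L$, then $u=\sum_lu(z_l)t_l$, and hence
$$\langle uv\rangle=\sum_la_l\,u(z_l)v(z_l).$$
Every monomial of degree at most $2L-1$ is such a product $uv$. ∎

### A.2 Proof of Proposition 2

Write $Q_j(\cos\alpha_j\omega)=\sum_{0<|l|\le L}\frac12a_{l,j}e^{i\alpha_j\omega_{l,j}}$. Multiplying over $j$ and pairing $\mathbf l$ with $-\mathbf l$ gives (3).

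By evenness, the integral of $\cos(\boldsymbol\omega^T\boldsymbol\alpha)\prod_jw_j(\omega_j)$ over $[-\pi,\pi]^d$ is $\prod_jI_j(\cos\alpha_j\omega)$. For integers $|\alpha_j|\le2L-1$, the two products agree by Proposition 1. ∎

### A.3 Proof of Proposition 3

#### A.3.1 A Pointwise Majorant

**Lemma 1.** *Let $m\ge1$ and $0\le\beta\le1$. There are real numbers $\ell_n$ such that*
$$\Big|e^{i\beta\omega}-\sum_{n=1-m}^{m}\ell_ne^{in\omega}\Big|\le\sin^{2m}(\omega/2)\qquad(|\omega|\le\pi).$$

*Proof.* Let $\ell_n=\prod_{s\ne n}(\beta-s)/(n-s)$ be the Lagrange coefficients for the nodes $1-m,\dots,m$. Put $F(\omega)=\sum_n\ell_ne^{i(n-\beta)\omega}$. Then $F(0)=1$, and we must bound $|F(\omega)-1|$. By conjugation we may take $0<\omega\le\pi$.

With $A=\prod_{s=1-m}^m(\beta-s)$, we have
$$(\beta-n)\ell_n=\frac{(-1)^{m-n}A}{(m+n-1)!\,(m-n)!}.$$
The binomial theorem therefore gives $|F'(t)|=|A|\,|e^{it}-1|^{2m-1}/(2m-1)!$. Moreover,
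$$|A|=\prod_{s=1}^m(s-\beta)(s-1+\beta)\le\prod_{s=1}^m(s-\tfrac12)^2 .$$
So on $[0,\pi]$,
$$|F'(t)|\le\frac{\sin^{2m-1}(t/2)}{2W},\qquad W=\frac{(2m-2)!!}{(2m-1)!!}=\int_0^1\frac{v^{2m-1}\,dv}{\sqrt{1-v^2}},$$
where the last equality is Wallis's integral. Put $\sigma=\sin(\omega/2)$ and substitute $\sin(t/2)=\sigma v$. Then
$$|F(\omega)-1|\le\int_0^\omega|F'(t)|\,dt\le\frac{\sigma^{2m}}{W}\int_0^1\frac{v^{2m-1}\,dv}{\sqrt{1-\sigma^2v^2}}\le\sigma^{2m}.\qquad∎$$

#### A.3.2 Proof

Fix one coordinate and drop its index. By evenness, take $0\le\alpha\le M$. The one-dimensional error is
$$\varepsilon(\alpha)=\int_{\mathbb R}w\cos\alpha\omega\,d\omega-Q(\cos\alpha\omega)=\tau(\alpha)+E(\alpha),$$
where
$$\tau(\alpha)=\int_{|\omega|>\pi}w\cos\alpha\omega\,d\omega,\qquad E(\alpha)=(I-Q)(\cos\alpha\omega).$$
Clearly $|\tau(\alpha)|\le T$.

Let $S_m=\sin^{2m}(\omega/2)=((1-\cos\omega)/2)^m$, a cosine polynomial of degree $m\le2L-1$. There is a cosine polynomial $P$ of degree at most $2L-1$ with $|\cos\alpha\omega-P|\le S_m$ on $[-\pi,\pi]$. For $m=0$, take $P=0$. For $m\ge1$, write $\alpha=J+\beta$ with $J\in\{0,\dots,M-1\}$ and $\beta\in[0,1]$. Multiply the difference in Lemma 1 by $e^{iJ\omega}$ and take real parts. The resulting frequencies satisfy $|J+n|\le M-1+m=2L-1$.

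Since $Q$ has positive weights and is exact on both $P$ and $S_m$,
$$|E(\alpha)|=|(I-Q)(\cos\alpha\omega-P)|\le I(S_m)+Q(S_m)=2I(S_m).\tag{6}$$

In $d$ dimensions, $k/g=\prod_j\int_{\mathbb R}w_j\cos\alpha_j\omega\,d\omega$, and its approximation is the product (3). All factors lie in $[-1,1]$, because $Q_j(1)=I_j(1)\le1$. Replacing one factor at a time gives
$$\mathcal E\le g\sum_j|\varepsilon_j(\alpha_j)|.\tag{7}$$
Together with (6), this proves (4). ∎

### A.4 Proof of Proposition 4

By (7), it suffices to treat one coordinate. We have $c_L>4$. If $m=0$, then $B=c_LM/(2L)\ge4$. If $m\ge1$, then $B=c_L\prod_{s=1}^m(1-s/(2L))$. In both cases, since $2L\ge m+1$,
$$B\ge4\prod_{s=1}^m\Big(1-\frac{s}{2L}\Big)\ge\frac{4\,m!}{(m+1)^m}=4\prod_{s=1}^m\Big(1+\frac1s\Big)^{-s}\ge4e^{-m}.\tag{8}$$

**(a)** Since $\sin^2(0.65)<0.367<1/e$, we have $S_m\le e^{-m}$ for $|\omega|\le1.3$. Elsewhere $S_m\le1$. Hence
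$$T+2I(S_m)\le4\int_{1.3}^\infty w\,d\omega+2e^{-m},$$
and (8) completes the proof.

**(b)** We first show that there is a $\Delta>0$ with
$$|\tau(\alpha)|\le T-\Delta\min\{\alpha^2,1\}\qquad(\alpha\ge0).\tag{9}$$
The ratio $(T-|\tau(\alpha)|)/\min\{\alpha^2,1\}$ is continuous on $(0,\infty)$. It is positive there, because $T>0$ and $|\cos\alpha\omega|<1$ almost everywhere. It tends to $T$ at infinity by the Riemann–Lebesgue lemma. For small $\alpha$ we have $\tau(\alpha)>0$, so Fatou's lemma bounds its lower limit at $0$ from below by $\frac12\int_{|\omega|>\pi}\omega^2w\,d\omega>0$. This proves (9).

Next, for $0<\alpha<1$, the Fourier series $\cos\alpha\omega=\sum_nb_n\cos n\omega$ converges uniformly on $[-\pi,\pi]$, with
$$|b_n|=\frac{2\alpha\sin\pi\alpha}{\pi(n^2-\alpha^2)}\le\frac{2\alpha^2}{n(n-1)}\qquad(n\ge2).$$
By exactness,
$$|E(\alpha)|\le2\sum_{n\ge2L}|b_n|\le\frac{4\alpha^2}{2L-1}.\tag{10}$$

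By dominated convergence, $I(S_m)$ decreases to $0$. Choose $m_0\ge1$ with $2I(S_{m_0})\le\Delta$ and $4/m_0\le\Delta$. Set $L_0=m_0^2$, which depends only on $w$, and let $L\ge L_0$.

- Suppose $m\ge m_0$. Use (6) for $1\le\alpha\le M$, use (10) and $2L-1\ge m$ for $0<\alpha<1$, and note that $E(0)=0$. These give $|E(\alpha)|\le\Delta\min\{\alpha^2,1\}$. By (9), $|\varepsilon(\alpha)|\le T$.
- Suppose $m<m_0$. Then (8) gives $B\ge4\big(1-\frac{m(m+1)}{4L}\big)\ge3$, while $|\varepsilon(\alpha)|\le2$ always.

In either case $|\varepsilon(\alpha)|\le T+B$. In $d$ dimensions, take the largest $L_0$ over the coordinates. ∎

### A.5 Proof of Proposition 5

Put $N=2L=\pi^2\gamma^2$. Here $M=1$, $\alpha=1/2$ and $T=\operatorname{erfc}(\sqrt N)\le e^{-N}$. We have $\mathcal E\ge|E(1/2)|-T$. In view of (2), it suffices to prove $|E(1/2)|\ge ce^{-hN}$ for constants $c>0$ and $h<1$.

Fix $\rho=0.95$ and $y=(\rho+\rho^{-1})/2>1$. Below, $c_1,c_2,C$ are positive constants independent of $L$.

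**Reduction to a polynomial norm.** Write $X=\cos\omega$. For $t>0$, the function
$$\frac{1-q(X)^2/q(-1-t)^2}{1+X+t}$$
is a polynomial in $X$ of degree $2L-1$, and it agrees with $1/(1+X+t)$ at the nodes. Exactness gives
$$(I-Q)\Big(\frac1{1+X+t}\Big)=\frac1{q(-1-t)^2}\,I\Big(\frac{q(X)^2}{1+X+t}\Big)\ge\frac{\langle q^2\rangle}{(2+t)\,q(-1-t)^2}.$$
Apply $Q-I$ to the identity
$$\cos\frac\omega2=\sqrt{\frac{1+X}2}=\frac1{\pi\sqrt2}\int_0^\infty\Big(1-\frac t{1+X+t}\Big)\frac{dt}{\sqrt t},$$
using Tonelli's theorem for each functional. Every $t$ contributes a nonnegative amount, so we may keep only $0<t<y-1$. In that range $q(-1-t)^2\le q(-y)^2$, because the zeros of $q$ lie in $(-1,1)$. Therefore
$$|E(1/2)|\ge c_1\,\frac{\langle q^2\rangle}{q(-y)^2}.\tag{11}$$

**A lower bound for the norm.** The polynomial $U(z)=z^Lq((z+z^{-1})/2)$ satisfies $|U(e^{i\omega})|=|q(\cos\omega)|$ and $U(-\rho)^2=\rho^Nq(-y)^2$. The Poisson kernel at $-\rho$,
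$$K(\omega)=\frac1{2\pi}\Big(1+2\sum_{n\ge1}(-\rho)^n\cos n\omega\Big),$$
is a probability density on $[-\pi,\pi]$ bounded by some $C$. Subharmonicity of $\ln|U|$ and Jensen's inequality give
$$\ln\big(\rho^Nq(-y)^2\big)+\int_{-\pi}^{\pi}K\ln w\,d\omega\le\int_{-\pi}^{\pi}K\ln\big(q(\cos\omega)^2w\big)\,d\omega\le\ln\big(C\langle q^2\rangle\big).$$
On $[-\pi,\pi]$ we have
$$\ln w=\ln\frac{\gamma}{\sqrt\pi}-\frac{N\omega^2}{\pi^2},\qquad \omega^2=\frac{\pi^2}3+4\sum_{n\ge1}\frac{(-1)^n\cos n\omega}{n^2}.$$
Since $\gamma\ge\sqrt2/\pi$, it follows that
$$\frac{\langle q^2\rangle}{q(-y)^2}\ge c_2\,e^{-Nh(\rho)},\qquad h(s)=-\ln s+\frac13+\frac4{\pi^2}\sum_{n\ge1}\frac{s^n}{n^2}.$$

Finally, $h(1)=1$, and for $0.95\le s<1$,
$$s\,h'(s)=-1-\frac4{\pi^2}\ln(1-s)\ge-1+\frac{4\ln20}{\pi^2}>0 .$$
Hence $h(\rho)<1$, and (11) completes the proof. ∎
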